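# A sharp regularity bound for the rate function of linear statistics in the one-dimensional jellium model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ charges on a line with Coulomb repulsion and a harmonic trap, the distribution of $s=(1/N)\sum_i f(x_i)$ decays as $e^{-N^3\Psi(s)}$. Flack, Majumdar and Schehr computed $\Psi$ when the deformed gas occupies one interval, and found a third order transition for $f(x)=|x|$. We ask which singularities $\Psi$ can have. If $f$ is $C^1$, is $o(x^2)$ at infinity and is not constant on the droplet, we prove that $\Psi''$ is positive and locally of bounded variation in the interior of the range of $f$. In particular, no transition there has order below two. This bound is optimal: every function of bounded variation with positive infimum equals $\Psi''$ near a given point, for some $f$ with Lipschitz derivative. When $f'$ vanishes outside the droplet, third order transitions are impossible for $f\in C^5$ but occur for $f\in C^{4,1}$, and we list all the orders that occur for $f\in C^\infty$. We also obtain the tail for $f(x)=x^3$, which was left open.

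## 1. Introduction

Consider $N$ random variables $x_i$ and the linear statistic
$$s=\frac1N\sum_{i=1}^N f(x_i).\tag{1}$$
If the $x_i$ are independent and identically distributed, and $f(x_1)$ has all exponential moments, the large deviation rate function of $s$ is analytic inside its domain. The particles of a Coulomb gas behave differently. An atypical value of $s$ deforms the whole gas, and a change in its shape produces a singularity of the rate function, that is, a phase transition. Known examples include

- third order transitions, which are universal for a large class of gases pushed by a hard wall [1, 2];
- transitions of fractional order for $f(x)=|x|^m$ in the log-gas [3].

For invariant matrix models, Cunden, Facchi and Vivo [4] raised the question of characterising the orders of such transitions.

We study this question for the one-dimensional jellium, whose Gibbs weight is proportional to $e^{-E}$ with
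$$E=\frac{N^2}{2}\sum_i x_i^2-\alpha N\sum_{i\ne j}|x_i-x_j|,\qquad \alpha>0.\tag{2}$$
For large $N$ the charges fill the droplet $I=[-2\alpha,2\alpha]$ uniformly, and $s$ concentrates at the average $\bar s$ of $f$ over $I$. Flack, Majumdar and Schehr [5] found
$$\mathcal P(s,N)\sim e^{-N^3\Psi(s)},\qquad \frac1{\Psi''(\bar s)}=b=\frac1{4\alpha}\int_I f'(x)^2\,dx,\tag{3}$$
from which they read off $\mathrm{Var}(s)\approx b/N^3$. We understand the first relation as a large deviation principle.

The general expression for $\Psi$ in [5] assumes that the deformed gas occupies a single interval. The case $f(x)=|x|$ was treated separately and has a third order transition, while the tail for $f(x)=x^3$ was left open. Later works [6, 7, 8] computed higher cumulants, and [6, 8] expressed the curvature away from the mean as a Dirichlet energy. In one dimension these calculations also assume a single interval.

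In general the gas can break into infinitely many pieces, and its edges can advance, retreat and jump. Our first result says how much regularity survives.

**Theorem 1.** *Let $f\in C^1(\mathbb R)$ be non-constant on $I$, with $f(x)=o(x^2)$ at infinity. On every compact subinterval of $(\inf f,\sup f)$, the derivative $\Psi'$ is Lipschitz, and $\Psi''$ agrees almost everywhere with a function of bounded variation whose infimum is positive.*

Our main construction shows that there is no other local restriction.

**Theorem 2.** *Let $\alpha>0$ and $s_0\in\mathbb R$. Let $g$ be a function of bounded variation near $s_0$, with positive infimum. There is a function $f$, non-constant on $I$ and with $f'$ Lipschitz and compactly supported, such that $\Psi''=g$ almost everywhere on a neighbourhood of $s_0$. For this function, $s_0<\bar s$.*

We say that $\Psi$ has a *transition of order $p$* at $s_0\in(\inf f,\sup f)$ if
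$$\Psi(s)=P(s)+(c_\pm+o(1))\,|s-s_0|^p\qquad\text{as } s\to s_0^\pm,\tag{4}$$
where $P$ is a polynomial and the two-sided function $c_\pm|s-s_0|^p$ is not. For the functions of Theorem 1, the set of possible orders is therefore exactly $[2,\infty)$. Theorem 2 also gives statistics whose second order transitions are dense in an interval, and statistics for which $\Psi''$ is a devil's staircase.

For smoother statistics that vary only on the droplet, the orders are quantised, and three is not among them.

**Theorem 3.** *Consider non-constant functions $f$ with $f'=0$ outside $I$.*

*(a) If $f\in C^5(\mathbb R)$, then $\Psi$ has no third order transition.*

*(b) The orders that occur for $f\in C^\infty(\mathbb R)$ are exactly*
$$2,\qquad 2+\frac3{2k},\qquad 2+\frac1{2k+1}\qquad(k=1,2,\dots).\tag{5}$$

*(c) Statement (a) fails if $C^5$ is replaced by $C^{4,1}$ (Lipschitz fourth derivative). Without the condition on $f'$ outside $I$, it fails even for compactly supported $f\in C^\infty$.*

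Finally, the growth condition in Theorem 1 cannot be dropped.

**Theorem 4.** *Let $f(x)=x^3$, so that $b=144\alpha^4/5$. If $y=y_N>0$ is bounded and $Ny/\sqrt{\ln N}\to\infty$, then*
$$-\ln \mathrm{Prob}(s\ge y)=(1+o(1))\min_{0\le v\le y}\Big[\frac{N^3(y-v)^2}{2b}+\frac{N^{8/3}v^{2/3}}2\Big].\tag{6}$$

We start from Baxter's ordering of the charges [9]. It leads to the Hopf–Lax formula and to the dynamics of sticky particles, whose basic properties are classical [10, 11]. We prove the ones that we need. The new ingredients are a monotonicity formula that controls the moving edges and a fixed point construction that compensates for the energy lost in collisions. The mechanism behind Theorem 4 is the single big jump of Nagaev [12], established for traces of $\beta$-ensembles by Augeri [13].

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Smooth statistics are treated in Section 4. Section 5 tests the assumptions and proves Theorem 4, and Section 6 lists open questions.

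## 2. The rate function via a one-body problem

### 2.1 General set up

In this section $f$ is locally absolutely continuous, with $f'\in L^2_{\rm loc}$ and $f(x)=o(x^2)$. For $x_1\le\dots\le x_N$, the energy (2) equals $\frac{N^2}2\sum_i(x_i-a_i)^2$ up to a constant. The points $a_i=2\alpha(2i-N-1)/N$ are the midpoints of $N$ equal subintervals of $I$. We therefore define
$$w(\mu,a)=\min_x\Big[\tfrac12(x-a)^2+\mu f(x)\Big],\qquad \phi(\mu)=\frac1{4\alpha}\int_I w(\mu,a)\,da.\tag{7}$$

Let $M_\mu(a)$ be the set of minimisers. These sets are non-empty and locally uniformly bounded, and their graph is closed. We call their elements *contact points* with *label* $a$. They are the points where a supporting line of slope $a$ touches the effective potential $V_\mu(x)=x^2/2+\mu f(x)$. By the symmetry $(\mu,f)\to(-\mu,-f)$, it is enough to study $\mu\ge0$.

We use three properties.

- **(P1)** If $a<a'$, $x\in M_\mu(a)$ and $x'\in M_\mu(a')$, then $x\le x'$.
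- **(P2)** If $0\le\mu<\mu'$, $x\in M_\mu(a)$ and $x'\in M_{\mu'}(a)$, then $f(x')\le f(x)$ and $|x'-a|\ge|x-a|$.
- **(P3)** If $0\le\mu<\mu'$ and $x\in M_{\mu'}(a')$, then $M_\mu(a)=\{x\}$ for $a=x+\frac{\mu}{\mu'}(a'-x)$.

The first two follow by comparing the minimality inequalities for $x$ and $x'$. For the third, put $\lambda=\mu/\mu'$. Up to a constant, $\frac12(y-a)^2+\mu f(y)$ equals
$$\lambda\big[\tfrac12(y-a')^2+\mu'f(y)\big]+\tfrac12(1-\lambda)(y-x)^2,$$
which is minimal only at $y=x$.

By (P1), $M_\mu(a)$ is a single point $X_\mu(a)$ for all but countably many $a$.

**Lemma 5.** *The function $\phi$ is concave and $C^1$. The statistic $s$ satisfies a large deviation principle at speed $N^3$, and*
$$\Psi(s)=\sup_\mu\,[\phi(\mu)-\mu s],\qquad \phi'(\mu)=\frac1{4\alpha}\int_I f(X_\mu(a))\,da.\tag{8}$$

*Proof.* The function $w(\cdot,a)$ is concave, with derivative $f(X_\mu(a))$ whenever the minimiser is unique. Dominated convergence gives the statements about $\phi$.

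Let $Z(\mu)$ be the integral of $\exp\{-N^2\sum_i[\frac12(x_i-a_i)^2+\mu f(x_i)]\}$ over ordered configurations. Dropping the ordering gives $Z(\mu)\le C^N\exp\{-N^2\sum_i w(\mu,a_i)\}$.

For a lower bound, choose $y_i\in M_\mu(a_i)$. These points are ordered by (P1). Restrict the integral to
$$x_i=y_i+\delta_i,\qquad 0<\delta_1<\dots<\delta_N<1/N.\tag{9}$$
This region has volume $e^{-O(N\ln N)}$, and on it the exponent changes by $o(N^3)$.

Hence $-N^{-3}\ln\langle e^{-N^3\mu s}\rangle\to\phi(\mu)$. This limit is finite and differentiable on all of $\mathbb R$, so the Gärtner–Ellis theorem [14, Theorem 2.3.6] gives the principle with rate function (8). ∎

A formula analogous to (7) appears in [6] for radial statistics of the Ginibre ensemble.

### 2.2 Extraction of the curvature

Call the convex hull of $M_\mu(a)$ a *cluster*, and call its interior, if non-empty, a *gap*. The clusters cover $\mathbb R$, because the convex envelope of $V_\mu$ has a supporting line at every point. By (P1), the gaps are disjoint.

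For $0\le\mu<\mu'$, properties (P1) and (P3) show that a gap at $\mu$ contains no contact point at $\mu'$. Thus **every gap at $\mu$ is contained in a gap at $\mu'$**.

Let $u_\mu$ be obtained from $f'$ by replacing it, on each gap, by its average over that gap. Define
$$L_1=\min M_\mu(-2\alpha),\qquad L_2=\max M_\mu(2\alpha),\qquad D(\mu)=\frac1{4\alpha}\int_{L_1}^{L_2}u_\mu(x)^2\,dx.\tag{10}$$
The interval $[L_1,L_2]$ is the union of the clusters with labels in $I$, and $D(0)=b$. The next lemma establishes the Dirichlet energy formula of [6, 8] in one dimension, with no assumption on the shape of the gas.

**Lemma 6.** *For all $\mu$, we have $\phi'(\mu)=\bar s-\int_0^\mu D(t)\,dt$.*

*Proof.* Fix a point $x$ at which $f$ is differentiable. There is a unique label $a_\mu(x)$ whose cluster contains $x$. Indeed, either $x$ lies in a gap, or minimality forces $a_\mu(x)=x+\mu f'(x)$. This cluster $[p_\mu,q_\mu]$ increases with $\mu\ge0$.

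For $p\le x\le q$, write $f[p,q]$ for the difference quotient, with $f[x,x]=f'(x)$. It is continuous in $(p,q)$. Let $0\le\mu<\mu'$, and use primes for the label and cluster at $\mu'$. Minimality of $p'$ and of $q$ gives
$$a'\le\tfrac12(p'+q)+\mu'f[p',q],\qquad a\ge\tfrac12(p'+q)+\mu f[p',q].$$
The pair $(p,q')$ gives the reverse inequalities. Hence
$$f[p,q']\le\frac{a'-a}{\mu'-\mu}\le f[p',q].$$
So $a_\mu(x)$ is locally Lipschitz in $\mu$. Its derivative is $f[p_\mu,q_\mu]$ wherever the monotone functions $p_\mu,q_\mu$ are continuous. For each $\mu$, we have $f[p_\mu,q_\mu]=u_\mu(x)$ for almost every $x$.

For $\mu$ in a bounded range, choose $B$ with $[L_1,L_2]\subset(-B,B)$. Since $X_\mu(a)<x$ exactly when $a<a_\mu(x)$, Eq. (8) gives
$$4\alpha\phi'(\mu)=4\alpha f(B)-\int_{-B}^Bf'(x)\,\big|I\cap(-\infty,a_\mu(x))\big|\,dx.$$
By Fubini's theorem, $4\alpha\phi'$ is a primitive of
$$-\int_{L_1}^{L_2}f'u_\mu=-\int_{L_1}^{L_2}u_\mu^2.$$
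The interchange is justified by the bound $\int_{L_1}^{L_2}|f'u_\mu|\le\int_{-B}^Bf'^2$. ∎

As a check, take $f(x)=|x|$. Then $D=1$ for $\mu<0$ and $D=1-\mu/(2\alpha)$ for $0<\mu<2\alpha$. This reproduces the rate function of [5].

### 2.3 A monotonicity formula

Regard $\mu$ as time. Then $a_\mu(x)$ is the position of a sticky particle that starts at $x$ with velocity $f'(x)$, and $2\alpha D$ is the kinetic energy inside the window $I$. Collisions and departures lower this energy, while arrivals raise it. The following proposition bounds the total gain from arrivals.

Put $r_1=|L_1+2\alpha|$ and $r_2=|L_2-2\alpha|$, and let
$$S(\mu)=\int_{-2\alpha-r_1}^{-2\alpha}f'^2+\int_{2\alpha}^{2\alpha+r_2}f'^2.\tag{11}$$
Both intervals lie outside the droplet, even when the edge has moved inwards.

**Proposition 7.** *On $[0,\infty)$, the function $S$ is non-decreasing and $4\alpha D-S$ is non-increasing.*

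*Proof.* The first claim follows from (P2). For the second, let $\mu<\mu'$, and let $K'$ be $[L_1',L_2']$ with the gaps at $\mu'$ removed. By the Cauchy–Schwarz inequality on each gap,
$$4\alpha D(\mu')\le\int_{\mathbb R}F'^2$$
for every locally absolutely continuous $F$ that equals $f$ on $K'$. We construct such an $F$.

On $[L_1,L_2]$, set $F(L_1)=f(L_1)$ and $F'=u_\mu$. Then $F=f$ outside the gaps at $\mu$, and in particular on $K'\cap[L_1,L_2]$.

Now let $y\in K'$ with $y>L_2$, and let $a'\le2\alpha$ be a label of $y$ at $\mu'$. By (P3), $y\in M_t(a(t))$ for $0\le t\le\mu'$, where
$$a(t)=y+\frac t{\mu'}(a'-y).$$
By (P1), $a(\mu)>2\alpha$. Therefore $a(t)$ decreases, $y=a(0)>2\alpha$, and $a(t)=2\alpha$ for some $t\in(\mu,\mu']$. Property (P2), together with $y\le L_2'$, gives
$$f(y)\le f(L_2),\qquad 2\alpha+r_2\le y\le2\alpha+r_2'.$$
Moreover $f(2\alpha+r_2)\ge f(L_2)$, because $L_2$ is a minimiser at the same distance from $2\alpha$.

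We may thus continue $F$ by the constant $f(L_2)$ up to $2\alpha+r_2$, by $\min\{f,f(L_2)\}$ on $[2\alpha+r_2,2\alpha+r_2']$, and by a constant beyond. This continuation is continuous and equals $f$ on $K'\cap(L_2,\infty)$. We proceed in the same way to the left of $L_1$. The result satisfies
$$\int F'^2\le4\alpha D(\mu)+S(\mu')-S(\mu).\qquad∎$$

*Proof of Theorem 1.* Proposition 7, applied to $f$ and to $-f$, shows that $D$ has bounded variation on compact sets. We show that it is also bounded away from zero there.

Let $v(\mu)$ be the variance of $f(X_\mu(a))$ when $a$ is uniform on $I$. It is continuous by dominated convergence. Two values of $f(X_\mu(a))$ differ by at most $\int_{L_1}^{L_2}|u_\mu|$, so
$$v(\mu)\le4\alpha(L_2-L_1)D(\mu).$$
It remains to prove that $v(\mu)>0$.

Suppose that $f(X_\mu(a))=c$ for $a$ in a set $I'\subset I$ of full measure. The relation $a=X_\mu+\mu f'(X_\mu)$ shows that $X_\mu$ is injective. All but countably many points of $X_\mu(I')$ are accumulation points of this set, and $f'$ vanishes at those points. Hence $X_\mu(a)=a$ almost everywhere. Then $f=c$ on $I$, which was excluded.

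It follows that $\phi'$ is decreasing and locally bi-Lipschitz. Its range is $(\inf f,\sup f)$, since $\phi(\mu)/\mu$ tends to $\inf f$ as $\mu\to\infty$ and to $\sup f$ as $\mu\to-\infty$. Equation (8) now gives
$$s=\phi'(\mu),\qquad \Psi'(s)=-\mu,\qquad \Psi''(s)=1/D(\mu)\quad\text{a.e.},\tag{12}$$
which proves the theorem. ∎

## 3. A statistic with a prescribed curvature

We produce the decreasing part of $D$ with a retreating left edge, and the increasing part with an advancing right edge. The advancing edge is the difficult one, because gaps open behind it and remove part of what it supplies.

In this section we write $t$ for $\mu$. We fix an interval $J=[t_-,t_+]$ with $0<t_-<t_+\le\frac98t_-$, and consider $0\le t\le t_+$.

### 3.1 Two ramps

Call a positive measure $\nu$ on $[t_-,\infty)$ *small* if $3\int\tau^2\,d\nu(\tau)\le(\alpha/2)^3$. For such a measure define
$$r(t)=\Big(3\int_{[0,t]}\tau^2d\nu\Big)^{1/3},\qquad \theta(y)=\big|\{v>0:r(1/v)\ge y\}\big|,\qquad h_\nu(y)=-\int_0^{\max(y,0)}z\,\theta(z)\,dz.\tag{13}$$
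On $(0,\infty)$, the function $\theta$ is non-increasing, is at most $1/t_-$, and vanishes beyond $R=r(\infty)\le\alpha/2$. Also, $\theta(y)\ge1/t$ exactly when $y\le r(t)$. Thus $1/\theta$ maps the measure $y^2dy$ on $(0,R)$ to $\tau^2d\nu$, and
$$\int_0^{r(t)}h_\nu'^2=\nu([0,t]).\tag{14}$$

The derivative of $y^2/2+th_\nu(y)$ is $y$ for $y<0$ and $y(1-t\theta(y))$ for $y>0$. It is non-positive to the left of $r(t)$, and positive and strictly increasing to the right. So $r(t)$ is the largest minimiser with label $0$, and there are no gaps to its right. It is the only minimiser with label $0$ for all but countably many $t$.

Since $t|h_\nu|\le R^2$, every minimiser lies within distance $\alpha$ of its label when $f$ is a translated ramp or a sum of two translated ramps.

**The inner ramp.** For $f(x)=h_\nu(x+2\alpha)$, we have $L_2=2\alpha$ and, for almost every $t$, $L_1=-2\alpha+r(t)$. Equations (10) and (14) give
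$$4\alpha D(t)=\nu((t,\infty))\quad\text{a.e.}\tag{15}$$

**The outer ramp.** For $f(x)=h_\nu(x-2\alpha)$, we have $L_1=-2\alpha$ and $L_2=2\alpha+r(t)$, so $S(t)=\nu([0,t])$. By Proposition 7, the loss
$$\Lambda_\nu(t)=\nu([0,t])-4\alpha D(t)$$
is non-decreasing. It vanishes for $t<t_-$. We claim that
$$0\le\Lambda_\nu(t)\le\tfrac12\nu([0,t])\qquad(t\in J).\tag{16}$$

To see this, work in the coordinate $y=x-2\alpha$, and put $r=r(t)$ and $d=r(t/t_--1)$. We may assume $r>0$. The derivative of $y^2/2+th_\nu$ is less than $-d$ to the left of $-d$, and at least $-d$ to the right. Hence $-d$ is the left end of a cluster, while $r$ is the right end of a cluster. The integral of $u_t$ between them is therefore $h_\nu(r)$, and $|h_\nu(r)|\ge r^2/(2t)$. Since $\nu([0,t])\le r^3/(3t_-^2)$, the Cauchy–Schwarz inequality gives
$$4\alpha D(t)\ge\frac{h_\nu(r)^2}{r+d}\ge\frac{r^3t_-}{4t^3}\ge\frac34\Big(\frac89\Big)^3\nu([0,t])\ge\frac12\nu([0,t]).$$

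### 3.2 Compensation of the loss

**Lemma 8.** *Let $\sigma$ be a positive measure on $[t_-,\infty)$, and let $\mathcal C$ be the set of positive measures on $J$ of total mass $\sigma(J)$. Suppose that $\sigma+\lambda$ is small for every $\lambda\in\mathcal C$. Then, for some $\lambda\in\mathcal C$, the outer ramp of $\sigma+\lambda$ satisfies $4\alpha D(t)=\sigma([0,t])$ almost everywhere on $J$.*

*Proof.* For $\lambda\in\mathcal C$, the function $\Lambda_{\sigma+\lambda}$ is non-decreasing on $J$, with values in $[0,\sigma(J)]$ by (16). There is therefore a unique $T\lambda\in\mathcal C$ whose distribution function equals $\Lambda_{\sigma+\lambda}$ almost everywhere on $J$. Any remaining mass is placed at $t_+$.

We check that $T$ is weakly continuous. Let $\lambda_n\to\lambda$. The corresponding functions $r_n$ converge almost everywhere to $r$, so
$$\int_0^\infty|\theta_n-\theta|\,dy=\int_0^{1/t_-}|r_n(1/v)-r(1/v)|\,dv\to0.$$
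The ramps thus converge uniformly, and by (7) the functions $\phi_n$ converge locally uniformly. By Lemma 6, $D_n\to D$ as distributions. Hence $\Lambda_{\sigma+\lambda_n}\to\Lambda_{\sigma+\lambda}$ as distributions on the interior of $J$. This identifies every weak limit point of $T\lambda_n$ as $T\lambda$.

The set $\mathcal C$ is convex and weakly compact. By the Schauder–Tychonoff theorem, the continuous map $T:\mathcal C\to\mathcal C$ has a fixed point $\lambda$. For this measure,
$$4\alpha D(t)=(\sigma+\lambda)([0,t])-\lambda([0,t])=\sigma([0,t])\quad\text{a.e. on }J.\qquad∎$$

### 3.3 Proof of Theorem 2

Put $\Gamma(s)=-\int_{s_0}^sg$, which is bi-Lipschitz near $s_0$. Let $\mathcal E(\tau)$ be the right-continuous version of $4\alpha/g(\Gamma^{-1}(\tau))$. Near $0$, it has bounded variation and a positive infimum.

It is enough to find $f$ and $\mu_0>0$ such that
$$4\alpha D(t)=\mathcal E(t-\mu_0)\quad\text{for almost every } t \text{ near }\mu_0.\tag{17}$$
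Indeed, we can add a constant to $f$ so that $\phi'(\mu_0)=s_0$. Then $\phi'(\mu_0+\tau)=\Gamma^{-1}(\tau)$, and (12) gives $\Psi'(s)=-\mu_0-\Gamma(s)$, as required.

Take $J=[\mu_0-\eta,\mu_0+\eta]$ with $\eta\le\mu_0/17$. Write the Jordan decomposition
$$\mathcal E(t-\mu_0)=\mathcal E(-\eta)+\pi_+([0,t])-\pi_-([0,t]),$$
where $\pi_\pm$ are carried by $(t_-,t_+]$. As $\eta\to0$, the number $\varepsilon=\mathcal E(-\eta)-\pi_-(J)$ tends to $\min\{\mathcal E(0^-),\mathcal E(0^+)\}$. So $\varepsilon>0$ for small $\eta$.

Let $\omega$ be the probability measure $3t_-^3\tau^{-4}d\tau$ on $[t_-,\infty)$, and set
$$\nu=\pi_-+\varepsilon\omega,\qquad \sigma=\pi_++\varepsilon\omega.$$
Their masses stay bounded as $\mu_0,\eta\to0$. The second moments of $\nu$, and of all the measures $\sigma+\lambda$ in Lemma 8, are therefore $O(\mu_0^2)$. We choose $\mu_0$ so that all these measures are small. With $\lambda$ given by Lemma 8, define
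$$f(x)=h_\nu(x+2\alpha)+h_{\sigma+\lambda}(x-2\alpha).$$

Labels $a\le0$ have their minimisers in $x\le\alpha$, where the second term is constant. Labels $a\ge0$ have their minimisers in $x\ge-\alpha$, where the first term is constant. Thus $w$ and $\phi$ are the sums of the contributions of the two ramps. By (15) and Lemma 8, for almost every $t\in J$,
$$4\alpha D(t)=\nu((t,\infty))+\sigma([0,t])=\pi_-(J)+\varepsilon+(\pi_+-\pi_-)([0,t])=\mathcal E(t-\mu_0).$$
This is (17).

Finally, both ramp measures dominate $\varepsilon\omega$. For each of them, $r$ is bounded and $r(t')^3-r(t)^3\ge c\,(1/t-1/t')$ for $t_-\le t<t'$. Hence $r(1/v)$ decreases at least linearly on $0<v\le1/t_-$, so $\theta$ is Lipschitz by (13). Therefore $f'$ is Lipschitz and compactly supported. Since $\nu\ne0$, the function $f$ is not constant on $I$. ∎

## 4. Smooth statistics that vary only on the droplet

### 4.1 A sum rule

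Let $f\in C^n$, with $5\le n\le\infty$, be non-constant with $f'=0$ outside $I$. Replace $f$ by the extension of $f|_I$ obtained by repeated reflection. This extension is $C^n$ and has period $8\alpha$.

The replacement does not change $w$ on $I$: folding or projecting a point onto $I$ cannot increase its distance from a label in $I$. By symmetry, $\phi$ is then the average of $w$ over any period.

Choose a period whose endpoints minimise $f$. For $\mu\ge0$, each endpoint is the unique minimiser for its own label. We apply Lemma 6 to this interval, and from now on use the version of $D=-\phi''$ given by the average of $u_\mu^2$ over the period. For small $|\mu|$ there are no gaps, so $D=b$ and $\Psi$ is exactly quadratic near $\bar s$.

For $\mu>0$, let $G(\mu)$ be the sum of the cubed lengths of the gaps in one period. It is non-decreasing, because the gaps are nested. We have the sum rule
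$$\mu^2D(\mu)=2[\phi(\mu)-\mu\phi'(\mu)]-\frac{G(\mu)}{96\alpha},\tag{18}$$
which is a form of the classical cubic law for dissipation in shocks.

To prove it, note that $a_\mu(x)$ is Lipschitz in $x$ and equals $x$ at both ends of the period. The integral of $(a_\mu-x)^2(\partial_xa_\mu-1)$ therefore vanishes, and
$$\int(a_\mu(x)-x)^2dx=\int(a-X_\mu(a))^2da=16\alpha\,[\phi-\mu\phi'].$$
Outside the gaps, $a_\mu-x=\mu u_\mu$ almost everywhere. On a gap $(p,q)$, we have $a_\mu-x=\mu u_\mu+\frac12(p+q)-x$. The left side thus equals $8\alpha\mu^2D+G/12$, which gives (18).

Fix $\mu_0>0$ and $s_0=\phi'(\mu_0)$. The bracket in (18) is locally Lipschitz, with derivative $\mu D$. By (12), a jump of $G$ at $\mu_0$ gives a transition of order two. If $G$ is continuous at $\mu_0$, then $s-s_0\sim-D(\mu_0)(\mu-\mu_0)$ and
$$\Psi''(s)-\Psi''(s_0)=(c+o(1))\,[G(\mu)-G(\mu_0)]+O(|\mu-\mu_0|),\qquad c>0.\tag{19}$$

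If moreover $G(\mu)-G(\mu_0)=O(|\mu-\mu_0|)$, the same bound holds for $D$. In that case $s$ and the bracket in (18) are affine in $\mu$ up to errors $O((\mu-\mu_0)^2)$. The right side of (19) then improves to
$$c\,[G(\mu)-G(\mu_0)]+c'(\mu-\mu_0)+O((\mu-\mu_0)^2).\tag{20}$$

### 4.2 The order of the transitions

Put $U=V_{\mu_0}$ and $\epsilon=1-\mu_0/\mu$. The gaps at $\mu$ are those of
$$U_\epsilon(x)=U(x)-\epsilon x^2/2=(\mu_0/\mu)V_\mu(x).$$
Shifting the origin in the quadratic term, or adding an affine function, does not affect them.

Suppose that $x_0$ is a contact point of $U$, and that $[x_0-\delta,x_0+\delta]$ lies in a cluster at some $\mu\ge\mu_0$. Before $\mu_0$, the point $x_0$ lies in no gap. Splitting the cluster at $x_0$ into pieces of lengths $\ell_1,\ell_2\ge\delta$ gives
$$G(\mu)-G(\mu_0^-)\ge(\ell_1+\ell_2)^3-\ell_1^3-\ell_2^3\ge6\delta^3.\tag{21}$$
In particular, $G$ jumps if a gap of $U$ contains a contact point. A jump gives order two, so we may assume that $G$ is continuous at $\mu_0$. There are two cases.

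**A flat contact point.** Suppose that $U$ differs from its tangent at a contact point $x_0$ by $o(|x-x_0|^j)$, where $j\ge5$. A contact point $y$ of $U_\epsilon$ satisfies
$$U(y+\delta)+U(y-\delta)-2U(y)\ge\epsilon\delta^2.$$
For $|y-x_0|\le\delta$, the left side is $o(\delta^j)$. Given any $C$, the inequality therefore fails for $\delta=C\epsilon^{1/(j-2)}$ and small $\epsilon>0$. By (21),
$$\frac{G(\mu)-G(\mu_0)}{\epsilon^{3/(j-2)}}\to\infty\qquad\text{as }\epsilon\to0^+.$$
Integrating (19) twice, we see that $\Psi$ differs from its quadratic Taylor polynomial by a term that is $o(|s-s_0|^2)$ but not $O(|s-s_0|^{2+3/(j-2)})$.

For $j=5$ this excludes order three. If the flatness holds for every $j$, it excludes an expansion (4) of any order.

**Contact points of finite type.** In the remaining case, no gap of $U$ contains a contact point, and every contact point has a *type* $k\ge0$. By this we mean that the first non-zero derivative of $U$ of order at least two is $U^{(2k+2)}>0$. Its order is even, and its sign positive, because $U$ lies above its tangent. For part (a) of Theorem 3, only $k=0$ and $k=1$ need be considered.

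Now $U''>0$ on a punctured neighbourhood of each contact point. By compactness, a period contains only finitely many contact points with $k\ge1$. It also contains only finitely many gaps, since gaps cannot shrink towards a point near which $U'$ is strictly increasing.

By Rolle's theorem, every gap of $U_\epsilon$ contains a solution of $U''=\epsilon$. The graph of the minimisers is closed. So, as $\epsilon\to0$, a convergent sequence of gaps either tends to a gap of $U$ or shrinks to a contact point with $k\ge1$. Conversely, a compact part of a gap of $U$ contains no contact point of $U_\epsilon$ for small $\epsilon$. Each gap $(p,q)$ of $U$ is therefore continued by exactly one gap $(p_\epsilon,q_\epsilon)\to(p,q)$.

*An existing gap.* Normalise so that $p=-q$, $U\ge0$ and $U(p)=U(q)=0$. Let $a_\epsilon$ be the slope of the line touching $U_\epsilon$ at $p_\epsilon$ and $q_\epsilon$. It lies between the difference quotients $U_\epsilon[p,q_\epsilon]$ and $U_\epsilon[p_\epsilon,q]$, so
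$$-\tfrac12\epsilon(p+q_\epsilon)\le a_\epsilon\le-\tfrac12\epsilon(p_\epsilon+q).\tag{22}$$
Thus $a_\epsilon=o(\epsilon)$, and $U'(q_\epsilon)=\epsilon q_\epsilon+a_\epsilon\sim\epsilon q$. If $q$ has type $k$, this gives
$$q_\epsilon-q\sim c\,\mathrm{sgn}(\epsilon)|\epsilon|^{1/(2k+1)},\qquad c>0.$$
The same holds for $p-p_\epsilon$, with the type of $p$.

No other gap shrinks to $q$. Indeed, for $k\ge1$, the equation $U''=\epsilon$ has no solution near $q$ if $\epsilon<0$. If $\epsilon>0$, its solutions near $q$ are within $O(\epsilon^{1/(2k)})$ of $q$, hence inside $(p_\epsilon,q_\epsilon)$.

If both ends have type $0$, the three common tangent equations have Jacobian $\pm(q-p)U''(p)U''(q)\ne0$. The ends are then $C^{n-1}$ functions of $\epsilon$.

*A new gap.* Let $0$ be a contact point of type $k\ge1$ that is not an end of a gap. Normalise so that $U\ge0$ and $U(x)\sim cx^{2k+2}$. For $\epsilon\le0$ there is no gap near $0$.

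For small $\epsilon>0$, the set $\{U''<\epsilon\}$ near $0$ is an interval without contact points. It lies in one gap $(p_\epsilon,q_\epsilon)$, which shrinks to $0$. There is no other gap nearby, since it would have to contain an endpoint of that interval.

Inequality (22) holds with $p=q=0$. Hence $|U'|\le\frac32\epsilon\max(|p_\epsilon|,q_\epsilon)$ at both ends, and both ends are $O(\epsilon^{1/(2k)})$. Under the rescaling $x=\epsilon^{1/(2k)}y$, the function $\epsilon^{-1-1/k}U_\epsilon$ converges locally uniformly to $cy^{2k+2}-y^2/2$. Any limits of the rescaled ends are contact points of this function, with a common label and on opposite sides of $0$. They must be its two minima. The length of the gap is therefore asymptotic to a positive multiple of $\epsilon^{1/(2k)}$.

*Summation.* We conclude that $G$ is the sum of a $C^{n-1}$ function and finitely many terms
$$(c+o(1))\,\mathrm{sgn}(\epsilon)|\epsilon|^{1/(2k+1)}\qquad\text{or}\qquad(c+o(1))\,\epsilon_+^{3/(2k)},\qquad k\ge1,\ c>0.$$
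These terms are all positive for $\epsilon>0$, so they cannot cancel. None of the exponents is an integer.

If there is at least one such term, let $\gamma$ be the smallest exponent. The transition has order $2+\gamma$, by (19) when $\gamma<1$ and by (20) when $\gamma=3/2$. If there is no such term, (18) shows that $D$, and hence $\Psi''$, is $C^{n-1}$ near the point considered.

This proves Theorem 3(a), and shows that the orders in (b) belong to the list (5).

### 4.3 A few examples

Take $f'(x)=-x\,\theta(|x|)$, where $\theta$ is non-increasing and vanishes beyond some $R<2\alpha$. Put $r(\mu)=|\{y>0:\theta(y)\ge1/\mu\}|$. As in Section 3.1, $V_\mu'$ is non-positive on $(0,r)$, and positive and increasing beyond. Since $f$ is even, the only gap is $(-r,r)$, and $u_\mu=0$ on it. Hence
$$4\alpha D(\mu)=2\int_{r(\mu)}^Ry^2\theta(y)^2\,dy.$$
We make three choices, completing $\theta(|x|)$ smoothly elsewhere.

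- If $\theta=1$ near $0$, then $r$ jumps at $\mu=1$, and the order is $2$.
- If $\theta(y)=1-(y-y_0)^{2k+1}$ near some $y_0>0$, the order at $\mu=1$ is $2+1/(2k+1)$.
- If $\theta(y)=1-y^j$ near $0$, then $b-D(\mu)\sim c\,(\mu-1)_+^{3/j}$, and the order is $2+3/j$.

In the last example, $j=2k$ gives a smooth $f$, which completes the proof of Theorem 3(b). The choice $j=3$ gives $f(x)=-x^2/2+|x|^5/5$ near $0$. This function is $C^{4,1}$ and has a third order transition, which proves the first half of Theorem 3(c).

## 5. Validity of the assumptions

### 5.1 A function with a corner

Theorem 1 fails for merely Lipschitz functions. Take $f(x)=\min\{|x|,\,|x-c|-1\}$ with $c$ large. For $2\alpha\le\mu\le4\alpha$, every label in $I$ has the minimiser $0$. Thus $\phi'=0$ on this interval, and $\Psi'$ jumps at $s=0$. This point is interior to the range of $f$, so the transition is of first order.

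### 5.2 A smooth function that varies outside the droplet

Here a cluster can enter the window just as another one leaves. We arrange for the two jumps of $D$ to cancel.

For $\kappa=1,2$, choose a smooth function $U_\kappa$ such that

- $U_\kappa(y)=y^2/2$ outside $[R/2,3R]$;
- $U_\kappa>0$ except for zeros at $0$ and $R$;
- $U_\kappa''>0$ on $[R,\infty)$, and $U_\kappa''(R)=\kappa$.

This is possible because the chord from $(R,0)$ to $(3R,9R^2/2)$ has slope strictly between $0$ and $3R$. Put $f_\kappa=U_\kappa-y^2/2$ and
$$f(x)=f_1(x+2\alpha)+f_2(x-2\alpha).$$
By scaling, we may take $R$ so small that no label is affected by both terms. Let $w_\kappa$ be the minimum (7) for $f_\kappa$. For $\mu$ near $1$,
$$4\alpha\phi=\int_{\mathbb R}w_1\,da-Q_1+Q_2,\qquad Q_\kappa(\mu)=\int_{-\infty}^0w_\kappa(\mu,a)\,da.$$
The first term is smooth near $\mu=1$ by Section 4.2. Indeed, the only gap of $U_1$ is $(0,R)$, it contains no contact point, and all contact points have type $0$.

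Now write $\mu=1+\epsilon$. For $a\le0$, we have $w_\kappa=0$ unless $a$ is near $0$ and the local minimum near $y=R$ is negative. That local minimum is a smooth function of $(a,\epsilon)$, equal to
$$-aR-\frac{\epsilon R^2}2+\frac{a^2}2-\frac{(a+\epsilon R)^2}{2\kappa}+O(|a|^3+|\epsilon|^3).$$
It is negative for $a>-\epsilon R/2+O(\epsilon^2)$. Hence $Q_\kappa=0$ for $\epsilon\le0$. For $\epsilon\ge0$, the function $Q_\kappa$ is smooth and
$$Q_\kappa=-\frac{R^3}8\epsilon^2+\frac{R^3}{48}\Big(1-\frac7\kappa\Big)\epsilon^3+O(\epsilon^4).$$
In $Q_2-Q_1$ the quadratic terms cancel and the cubic terms do not. So $\phi''$ is continuous at $\mu=1$ while $\phi'''$ jumps. By (12), the transition is of third order. This completes the proof of Theorem 3. ∎

### 5.3 The special case $f(x)=x^3$

*Proof of Theorem 4.* Write the ordered positions as $x_i=a_i+\xi_i$. On ordered configurations, $\xi$ has density $Z^{-1}e^{-N^2|\xi|^2/2}$, where $\ln Z=O(N\ln N)$ by the two bounds in Lemma 5. Put
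$$m=\min_{0\le v\le y}\big[N(y-v)^2/b+(Nv)^{2/3}\big].$$
We must show that $-\ln\mathrm{Prob}(s\ge y)\sim N^2m/2$. The assumptions on $y$ give $N^2m\gg N\ln N$ and $m\le(Ny)^{2/3}=o(Ny)$. We also have
$$Ns=\sum_i(3a_i^2\xi_i+3a_i\xi_i^2+\xi_i^3),\qquad\sum_i9a_i^4=(1+o(1))Nb.\tag{23}$$

For the upper bound on the probability, suppose that $s\ge y$ and $|\xi|^2\le m$. Split $\xi=\xi'+\xi''$, where $\xi'$ contains the coordinates of modulus at most $1$. In (23), the quadratic terms, the cubic terms of $\xi'$ and the linear terms of $\xi''$ are all $O(m)$. Therefore
$$(1-o(1))Ny\le\sqrt{Nb}\,|\xi'|+|\xi''|^3.$$
By the definition of $m$, this forces $|\xi|^2\ge(1-o(1))m$. That bound thus holds whenever $s\ge y$. For any fixed $\eta\in(0,1)$, it follows that
$$\mathrm{Prob}(s\ge y)\le e^{-(1-\eta-o(1))N^2m/2}\,Z^{-1}\!\int_{\mathbb R^N} e^{-\eta N^2|\xi|^2/2}d\xi=e^{-(1-\eta-o(1))N^2m/2}.$$

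For the lower bound, take the optimal $v$, which satisfies $y-v=O(N^{-1/6})$. Set
$$\xi_i=(1+\eta)\Big[\frac{3a_i^2(y-v)}b+(Nv)^{1/3}\,\mathbf 1_{i=N}\Big].$$
For large $N$ this configuration is ordered. It has $|\xi|^2=(1+\eta)^2(1+o(1))m$, and $s\ge y$ by (23). Adding displacements $\delta_i$ as in (9) preserves the order and increases $s$. It changes $|\xi|$ by at most $N^{-1/2}=o(\sqrt m)$. The region obtained has volume $e^{-O(N\ln N)}$, so
$$\mathrm{Prob}(s\ge y)\ge e^{-(1+\eta)^2(1+o(1))N^2m/2}.$$
Letting $\eta\to0$ proves (6). ∎

For fixed $y>0$, the exponent in (6) is asymptotic to $\frac12y^{2/3}N^{8/3}$. The lower tail is the same by symmetry. The rate function at speed $N^3$, whose computation was left open in [5], is thus identically zero.

On the scale $y=zN^{-1/4}$, the choice $v=0$ is optimal exactly when $2z\le\min_{t>0}(t+bt^{-1/3})$. The Gaussian exponent $N^3y^2/(2b)$ therefore holds up to
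$$y_c=2(b/3)^{3/4}N^{-1/4}$$
and no further. At $y_c$ the optimal $v$ jumps from $0$ to $y_c/2$.

## 6. Conclusion

For $C^1$ statistics of subquadratic growth that are not constant on the droplet, the curvature of the rate function is positive and locally of bounded variation inside the range of $f$. Every local behaviour allowed by this bound occurs away from the mean. For $C^5$ statistics that vary only on the droplet, the third order transition found for $|x|$ has no analogue. For $x^3$, the Gaussian tail ends at distance of order $N^{-1/4}$ from the mean.

Some questions remain. Theorem 2 is local, so it does not describe the possible global shapes of $\Psi$, nor its possible behaviour at $\bar s$ itself. We have not listed the orders for smooth functions that vary outside the droplet, where the cancellations of Section 5.2 are possible. It would also be interesting to know whether Proposition 7 has a counterpart for other Riesz gases with free edges, for which the one-body problem (7) is not available.

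## References

[1] S. N. Majumdar and G. Schehr, *Top eigenvalue of a random matrix: large deviations and third order phase transition*, J. Stat. Mech. (2014) P01012.

[2] F. D. Cunden, P. Facchi, M. Ligabò and P. Vivo, *Universality of the third-order phase transition in the constrained Coulomb gas*, arXiv:1702.05071.

[3] A. Valov, B. Meerson and P. V. Sasorov, *Large deviations and phase transitions in spectral linear statistics of Gaussian random matrices*, J. Phys. A **57** (2024) 065001.

[4] F. D. Cunden, P. Facchi and P. Vivo, *A shortcut through the Coulomb gas method for spectral linear statistics on random matrices*, arXiv:1510.05438.

[5] A. Flack, S. N. Majumdar and G. Schehr, *An exact formula for the variance of linear statistics in the one-dimensional jellium model*, arXiv:2211.11850.

[6] B. De Bruyne, P. Le Doussal, S. N. Majumdar and G. Schehr, *Linear statistics for Coulomb gases: higher order cumulants*, arXiv:2310.16420.

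[7] P. Le Doussal and G. Schehr, *Cumulants and large deviations for the linear statistics of the one-dimensional trapped Riesz gas*, arXiv:2408.04437.

[8] P. Bourgade, P. Le Doussal and G. Schehr, *Linear statistics in the Coulomb gas: cumulants beyond rotational invariance*, arXiv:2610.33659.

[9] R. J. Baxter, *Statistical mechanics of a one-dimensional Coulomb system with a uniform charge background*, Proc. Camb. Phil. Soc. **59** (1963) 779.

[10] Y. Brenier and E. Grenier, *Sticky particles and scalar conservation laws*, SIAM J. Numer. Anal. **35** (1998) 2317.

[11] L. Natile and G. Savaré, *A Wasserstein approach to the one-dimensional sticky particle system*, SIAM J. Math. Anal. **41** (2009) 1340.

[12] A. V. Nagaev, *Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I*, Theory Probab. Appl. **14** (1969) 51.

[13] F. Augeri, *On the large deviations of traces of random matrices*, Ann. Inst. H. Poincaré Probab. Statist. **54** (2018) 2239.

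[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer (1998).
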